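\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Grant}{\mathrm{Grant}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\re}[1]{\xrightarrow{#1}}

\title{Trading Memory for Delay in Finitary Parity Games:\\ A Hierarchy of Iterated Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games on graphs in which odd priorities are requests, to be granted quickly by larger even priorities. A monotone graph due to Ohlmann shows that if there are $k$ odd priorities and the protagonist can grant every request within $N$ steps, then she can do so positionally within $kN$ steps. We ask how far the factor $k$, which we call the stretch, can be lowered by using memory. All bounds are for the worst case over games and over $N$.

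Without memory it cannot be lowered: the exact bound on the delay is $k(N-1)+1$. With $m\le k$ memory states, the best stretch is $\Theta(k/m+\log^* k)$. Constant stretch therefore needs superlinear memory, and we find how much for every fixed non-integer stretch $r>2$. If $j+1<r<j+2$ for an integer $j\ge1$, then $\Theta(k\log^{(j)}k)$ states are necessary and sufficient, where $\log^{(j)}$ is the $j$-fold logarithm. For every fixed $r<2$, at least $\Omega(k^{1+\delta})$ states are necessary, for some $\delta>0$ depending on $r$.

The upper bounds hold over arbitrary game graphs and the lower bounds over finite ones. The results also hold when finitely many requests of each play may be ignored, as in finitary parity games.
\end{abstract}

\section{Introduction}

\paragraph{Requests and delays.}
Two players, Eve and Adam, build an infinite path in a graph whose edges carry priorities in $[0,2k]$. An odd priority is read as a request, which is granted by the next larger even priority. The finitary parity objective of Chatterjee, Henzinger and Horn~\cite{CHH09} asks that, from some point on, requests be granted after a bounded delay. A winning strategy thus has two costs: the delay that it guarantees and the number of memory states that it uses. This paper is about the rate of exchange between them.

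\paragraph{Positional strategies.}
If any bound on the delay is acceptable, Eve needs no memory. This was proved in~\cite{CHH09} for finite graphs. For infinite graphs, Chatterjee and Fijalkow~\cite{CF13} showed that $k+1$ states suffice, and Ohlmann~\cite{Ohl23} brought this down to one, as an application of his characterization of positionality by well-monotone universal graphs.

That application has an unusual feature. The objective $\Grant_N$, which requires all delays to be at most $N$, is not positional, so it has no such universal graphs. Ohlmann uses an approximation instead~\cite[Section~4.3]{Ohl23}: a finite monotone graph that satisfies $\Grant_{kN}$ and receives a morphism from every graph satisfying $\Grant_N$. Together with his folding argument, this turns any strategy with delay $N$ into a positional one with delay $kN$. The same factor appears in the comparison with window parity objectives by Bruy\`ere, Hautem and Randour~\cite{BHR16}.

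\paragraph{Optimal strategies.}
If no loss is acceptable, memory is expensive. Weinert and Zimmermann~\cite{WZ17} proved that on finite graphs the optimal delay $N$ can be achieved with $(N+2)^k$ states, and that $2^{k-1}$ states may be necessary. They also exhibited one family of games in which the delay improves gradually as the memory grows. For games with counters, Fijalkow, Horn, Kuperberg and Skrzypczak~\cite{FHKS15} showed that relaxing the bound does not always make bounded memory possible. The general characterizations of memory by Colcombet, Fijalkow and Horn~\cite{CFH14} and by Casares and Ohlmann~\cite{CO25} concern strategies that achieve the objective itself, with no loss. To our knowledge, the memory needed to come within a given constant factor of the optimal delay had not been determined.

\paragraph{Our approach.}
Say that $m$ states achieve \emph{stretch} $r$ if, for every $N$ and every game in which Eve can ensure delay $N$, she can ensure delay $rN$ with $m$ states. We prove the following bounds, in which $r$ is fixed and $k$ grows.
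\begin{center}
\begin{tabular}{ll}
\hline
Memory & Best stretch\\
\hline
$1$ & exactly $k$\\
$m\le k$ & $\Theta(k/m+\log^*k)$\\
\hline
Stretch & Least memory\\
\hline
$j+1<r<j+2$, for an integer $j\ge 1$ & $\Theta(k\log^{(j)}k)$\\
$r<2$ & $\Omega(k^{1+\delta})$, with $\delta=\delta(r)>0$\\
\hline
\end{tabular}
\end{center}
So Ohlmann's factor is optimal, and the first memory states divide it at a linear rate. This progress stops at $\log^*k$. Beyond that point a hierarchy appears: stretch $2.5$ costs $\Theta(k\log k)$ states, stretch $3.5$ costs $\Theta(k\log\log k)$, and so on. At integer stretches we only have the bounds inherited from the neighboring intervals.

The lower bounds start from the gadget of~\cite[Section~3.3]{Ohl23}, related to an earlier one in~\cite{CFH14}: Adam moves from a position to a set containing it, and Eve must pick an element of the set. We play this gadget many times and at many scales, so that the small errors of a strategy accumulate on a single request.

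The upper bounds divide plays into phases, in the spirit of the alternating color technique of Kupferman, Piterman and Vardi~\cite{KPV09}. Within a phase, Eve rounds the priority that she is waiting for. The rounding follows the dyadic links of Fenwick trees~\cite{Fen94}, and its analysis is akin to that of quantile digests~\cite{SBAS04}. The shape of the answer recalls the trade-offs for range queries of Yao~\cite{Yao82} and of Alon and Schieber~\cite{AS87}, although we know of no reduction in either direction.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} states and proves the trade-off, and Section~\ref{sec:eventual} carries it over to the prefix-independent objective.

\section{Preliminaries}\label{sec:prelim}

Intervals consist of integers and logarithms are binary. We write $\log^{(j)}$ for the $j$-fold iterate of $\log$, and $\log^*k$ for the least $j$ such that $\log^{(j)}k\le1$.

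\paragraph{Games.}
Fix $k\ge1$. A \emph{game} is a directed graph of any cardinality and without sinks, whose edges $v\re{c}v'$ carry priorities $c\in[0,2k]$. It comes with an initial vertex $v_0$ and a partition of the vertices between Eve and Adam. The owner of the current vertex chooses the next edge. A strategy for Eve assigns an outgoing edge to each finite path ending in one of her vertices. Its \emph{plays} are the infinite paths that are consistent with it.

\paragraph{Delays.}
Priority $2a-1$ is a \emph{request of level} $a$, and priority $2a$ is a \emph{grant of level} $a$. A priority \emph{serves} a level $p\ge1$ if it is a grant of level at least $p$. By convention, every priority serves level $0$.

A request of level $a$ at position $i$ of a word is \emph{granted} at the first position $i'>i$ that serves $a$, and is \emph{open} until then. Its \emph{delay} is $i'-i$, or $\infty$ if it is never granted. We let $\Grant_N$ be the set of infinite words in which all delays are at most $N$. A strategy \emph{ensures delay $N$} if the priorities along each of its plays form a word of $\Grant_N$.

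\paragraph{Memory.}
A strategy has \emph{memory $m$} if it is implemented by a machine with at most $m$ states. The machine updates its state after each edge, as a function of that edge and the previous state. Eve's move is a function of the current vertex and state. Memory $1$ means that the strategy is \emph{positional}.

The machine may depend on the game. As updates see the endpoints of edges, it is enough to give, for each vertex, a separate set of at most $m$ states to be used there.

\section{Main trade-off result}\label{sec:main}

We first state the results (Section~\ref{sub:statement}) and settle the positional case (Section~\ref{sub:positional}). We then prove the upper bounds (Section~\ref{sub:upper}) and the lower bounds (Section~\ref{sub:lower}).

\subsection{Stretch, memory, and statement of the trade-off}\label{sub:statement}

Call $(k,m,r)$ \emph{achievable} if, for every integer $N\ge1$ and every game with priorities in $[0,2k]$ in which Eve ensures delay $N$, she ensures delay $rN$ with memory $m$. Put
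\[
\str(k,m)=\inf\{r \mid (k,m,r)\text{ is achievable}\},\qquad
\mem(k,r)=\inf\{m \mid (k,m,r)\text{ is achievable}\}.
\]
Both are non-increasing in their second argument, and $\str(k,m)\ge1$.

\begin{theorem}\label{thm:positional}
If Eve ensures delay $N$, then she ensures delay $k(N-1)+1$ positionally. For all $k\ge1$ and $N\ge2$, there is a finite game in which this is optimal. In particular, $\str(k,1)=k$.
\end{theorem}

\begin{theorem}\label{thm:sublinear}
For $1\le m\le k$ we have $\str(k,m)=\Theta(k/m+\log^*k)$, with absolute constants.
\end{theorem}

\begin{theorem}\label{thm:hierarchy}
Fix a real $r\ge1$ and let $k\to\infty$.
\begin{itemize}
\item[(i)] If $j+1<r<j+2$ for an integer $j\ge1$, then $\mem(k,r)=\Theta(k\log^{(j)}k)$.
\item[(ii)] If $r<2n/(n+1)$ for an integer $n\ge1$, then $\mem(k,r)=\Omega\big(k^{1+1/(2^n-1)}\big)$.
\end{itemize}
The constants depend on $r$ and, in (ii), on $n$.
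\end{theorem}

All three lower bounds are witnessed by finite games.

\subsection{The positional case}\label{sub:positional}

In this section and the next, fix a game in which Eve ensures delay $N$. Let $V_N$ be the set of vertices from which she can do so.

\paragraph{Deadlines.}
For $v\in V_N$, let $q_v\in[0,k]$ be the largest level that Eve can force to be served within $N$ steps from $v$, while ensuring delay $N$. A \emph{state at $v$} is a pair $(p,q)$ with $0\le p\le q\le q_v$. For such a pair, let $f_v(p,q)$ be the least $t\in[1,N]$ for which Eve has a strategy from $v$ whose plays all
\begin{center}
belong to $\Grant_N$, serve $p$ within $t$ steps, and serve $q$ within $N$ steps.
\end{center}
This is well defined since $t=N$ works, and $f_v$ is non-decreasing in both arguments. Fix such a strategy for $t=f_v(p,q)$ and call it the \emph{witness} for $(v,p,q)$.

\begin{lemma}\label{lem:step}
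Let $v\re{c}v'$ be the first edge of a play of the witness for $(v,p,q)$. Let $q'=\max(q,a)$ if $c$ is a request of level $a$, and $q'=q$ otherwise. Then $v'\in V_N$, and:
\begin{itemize}
\item[(a)] if $c$ is a request of level $a$, then $q_{v'}\ge a$;
\item[(b)] if $c$ does not serve $q$, then $q_{v'}\ge q'$;
\item[(c)] if $c$ does not serve $p$, then $(p,q')$ is a state at $v'$ and $f_{v'}(p,q')\le f_v(p,q)-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Continue to play the witness from $v'$. All resulting plays belong to $\Grant_N$. If $c$ is a request of level $a$, they serve $a$ within $N$ steps. If $c$ does not serve $q$, they serve $q$ within $N-1$ steps. If $c$ does not serve $p$, then it does not serve $q$ either, and the plays also serve $p$ within $f_v(p,q)-1$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positional}]
The upper bound is a sharper count for the argument of~\cite{Ohl23}. At $v\in V_N$, let Eve play the first move of the witness for $(v,q_v,q_v)$, and put $t_v=f_v(q_v,q_v)$.

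Consider a request of level $a$. By Lemma~\ref{lem:step}(a) and~(b), we have $q_v\ge a$ as long as it is open. A later edge $v\to v'$ that leaves it open therefore does not serve $q_v$. Hence $t_v\ge2$, and either $q_{v'}>q_v$, or $q_{v'}=q_v$ and $t_{v'}<t_v$. The sources of these edges thus have distinct pairs $(q_v,t_v)\in[1,k]\times[2,N]$, so the delay is at most $k(N-1)+1$.

For the lower bound, we chain copies of the standard example with two requests~\cite{CF13,Ohl23}. Eve owns $u_0,\dots,u_k$, and a further vertex $z$ carries a loop of priority $0$. For $0\le i<k$, Adam has an edge of priority $2i+1$ from $v_0$ to $u_i$, and there is a path of $N-1$ edges of priority $0$ from $u_i$ to $u_{i+1}$. For $1\le i\le k$, there is an exit $u_i\re{2i}z$.

Eve ensures delay $N$ by exiting at $u_{i+1}$ when Adam has entered at $u_i$. A positional strategy with finite delay cannot exit at $u_i$ for $i<k$, since Adam may enter there with priority $2i+1$. So if Adam enters at $u_0$, his request waits $k(N-1)+1$ steps.
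\end{proof}

By the folding argument of~\cite[Section~3.2]{Ohl23}, it follows that for $N\ge2$, no well-monotone graph satisfying $\Grant_{k(N-1)}$ receives a morphism from every finite graph satisfying $\Grant_N$.

\subsection{Large memory implies small stretch}\label{sub:upper}

Both remaining upper bounds are instances of one statement.

\begin{proposition}\label{prop:upper}
Let $j\ge1$, let $0=h_0<h_1<\dots<h_j$ be integers, and let $\eta_0,\dots,\eta_{j-1}\in(0,1]$ have sum $\eta$. Put $D_\ell=2^{h_\ell}$ and $b_\ell=h_{\ell+1}-h_\ell$. Then Eve ensures delay
\[
\big(j+1+\lfloor k/D_j\rfloor\big)(1+2\eta)N
\qquad\text{with memory at most}\qquad
4D_j+24\sum_{\ell<j}\frac{D_{\ell+1}\,b_\ell}{\eta_\ell^{2}} .
\]
\end{proposition}

\paragraph{Proof overview.}
Eve remembers a state $(p,q)$. The level $q$ bounds all open requests, and $p$ is the level she is waiting for in the current phase. To use few states, she tries to make $p$ divisible by a large power of two.

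Rounding $p$ up may cost time, and a potential function decides when this is worthwhile. Rounding $p$ down costs no time, but the phase may then end without granting some request. She does this only when $q$ is far above $p$. The next phase then starts far above the neglected request, which survives coarser rounding than before.

\paragraph{The potential.}
For $p\ge0$, let $\nu(p)$ be the largest $i\le h_j$ such that $2^i$ divides $p$. The \emph{tier} of $p$ is the largest $\ell\le j$ such that $D_\ell$ divides $p$. Put $\lambda_\ell=\eta_\ell N/b_\ell$ for $\ell<j$. For $p$ of tier $\ell$, define
\[
\psi(p)=2(\eta_0+\dots+\eta_{\ell-1})N+\lambda_\ell\,(\nu(p)-h_\ell),
\]
where the last term is omitted if $\ell=j$. Then $0\le\psi\le2\eta N$. Moreover, for $p$ of tier $\ell<j$,
\begin{align}
\psi(p')-\psi(p)&=\lambda_\ell\,(\nu(p')-\nu(p)) &&\text{if $p'$ has tier $\ell$},\label{eq:same}\\
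\psi(p')-\psi(p)&\ge\eta_\ell N\ge\lambda_\ell &&\text{if $p'$ has a higher tier}.\label{eq:higher}
\end{align}
The \emph{potential} of a state $(p,q)$ at $v$ is $\Phi_v(p,q)=f_v(p,q)-\psi(p)$.

\paragraph{The strategy.}
Three rules rewrite a state $(p,q)$ at $v$.
\begin{description}
\item[Up.] If some state $(p',q')$ at $v$ has $p'\ge p$, $q'\ge q$ and smaller potential, move to it.
\item[Down.] If $p$ has tier $\ell<j$ and $q-p\ge D_{\ell+1}$, round $p$ down to a multiple of $D_{\ell+1}$.
\item[Restart.] If $q_v-p\ge2D_j$, move to $(q_v,q_v)$.
\end{description}
A state is \emph{stable} if no rule applies. Up and Down strictly decrease the potential, and $(q_v,q_v)$ is stable. So applying the rules in any fixed manner leads to a stable state.

Eve's memory states at $v$ are the stable states. She starts in $(q_{v_0},q_{v_0})$. In state $(p,q)$ at one of her vertices $v$, she plays the first move of the witness for $(v,p,q)$. After any edge $v\re{c}v'$, she updates as follows.
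\begin{itemize}
\item If $c$ serves $p$, she moves to $(q_{v'},q_{v'})$.
\item Otherwise she moves to the state $(p,q')$ of Lemma~\ref{lem:step} and applies the rules at $v'$ until the state is stable.
\end{itemize}
A \emph{phase} begins at the start of the play, whenever the first case occurs, and whenever Restart is applied. Phases partition the play into nonempty blocks of edges.

\begin{lemma}\label{lem:delay}
This strategy ensures delay $(j+1+\lfloor k/D_j\rfloor)(1+2\eta)N$.
\end{lemma}

\begin{proof}
The potential lies between $1-2\eta N$ and $N$. By Lemma~\ref{lem:step}(c), it drops by at least $1$ from one edge of a phase to the next. So a phase has at most $(1+2\eta)N$ edges.

Consider a request of level $a$, and number the phases so that it is made in phase $0$. By Lemma~\ref{lem:step}(a) and~(b), as long as the request is open, we have $q\ge a$ and $q$ never decreases. If it is open when phase $i\ge1$ begins, let $(s_i,s_i)$ be the state at that time. We show by induction that
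\[
s_i\ge a+D_\ell-1,\qquad\text{where }\ell=\min(i-1,j).
\]
This holds for $i=1$. Assume it for $i$, and let $x$ be $s_i$ rounded down to a multiple of $D_\ell$, so that $x\ge a$.

The inequality $p\ge x$ holds when phase $i$ begins. It is preserved by Up, and by Down in tiers below $\ell$. While it holds, a priority that serves $p$ grants the request. So if the request is still open when phase $i+1$ begins, then at some moment with $p\ge x$, one of two things has happened.
\begin{itemize}
\item Restart was applied. Then $s_{i+1}\ge x+2D_j$.
\item Down was applied in a tier $\ell'$ with $\ell\le\ell'<j$. Then $s_{i+1}\ge q\ge x+D_{\ell+1}$.
\end{itemize}
If $\ell<j$, both cases give $s_{i+1}\ge a+D_{\ell+1}$. If $\ell=j$, only the first is possible, and it gives $s_{i+1}\ge s_i+D_j$. This completes the induction.

It also shows that $s_{j+i}\ge iD_j$ for $i\ge1$. Levels are at most $k$, so the request is granted at the latest in phase $j+\lfloor k/D_j\rfloor$.
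\end{proof}

\begin{lemma}\label{lem:count}
At each $v\in V_N$, there are at most $4D_j$ stable states $(p,q)$ with $p$ of tier $j$, and at most $24D_{\ell+1}b_\ell/\eta_\ell^2$ with $p$ of a given tier $\ell<j$.
\end{lemma}

\begin{proof}
Since Restart does not apply, a stable state has $q_v-2D_j<p\le q\le q_v$. In tier $j$, this leaves at most two values for $p$ and $2D_j$ for $q$. Now fix $\ell<j$ and put $D=D_{\ell+1}$.

\emph{We first count the values of $q$.} The function $g(y)=f_v(y,y)$ is non-decreasing from $[0,q_v]$ to $[1,N]$. Let $(p,q)$ be stable with $p$ of tier $\ell$, and let $x=\lfloor p/D\rfloor$. Since Down does not apply,
\[
xD\le p\le q<(x+2)D .
\]
At most two values of $x$ satisfy $xD\le q_v<(x+2)D$. For any other value, $p'=(x+2)D$ has a higher tier than $p$, and $(p',p')$ is a state at $v$. Since Up does not apply, \eqref{eq:higher} gives
\[
g((x+2)D)\ \ge\ f_v(p,q)+\eta_\ell N\ \ge\ g(xD)+\eta_\ell N .
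\]
This holds for at most $1/\eta_\ell$ even values of $x$, and at most as many odd ones. So $q$ takes at most $2D(2+2/\eta_\ell)\le8D/\eta_\ell$ values.

\emph{We now fix $q$ and count the values of $p$.} Put $F(p)=f_v(p,q)/\lambda_\ell$, which is non-decreasing in $p$. Let $p<p'$ have tier $\ell$, with $(p,q)$ and $(p',q)$ stable. We claim that $2F-\nu$ increases by at least $1$ from $p$ to $p'$.
\begin{itemize}
\item If $\nu(p')<\nu(p)$, this is immediate.
\item If $\nu(p')>\nu(p)$, stability and~\eqref{eq:same} give $F(p')-F(p)\ge\nu(p')-\nu(p)\ge1$, and the claim follows.
\item If $\nu(p')=\nu(p)$, then $p''=p+2^{\nu(p)}$ lies between $p$ and $p'$, and $\nu(p'')>\nu(p)$. Stability and~\eqref{eq:same} or~\eqref{eq:higher} give $F(p')\ge F(p'')\ge F(p)+1$.
\end{itemize}
Within tier $\ell$, the quantity $2F-\nu$ varies by at most $2b_\ell/\eta_\ell+b_\ell-1$. So there are at most $3b_\ell/\eta_\ell$ values of $p$. Multiplying the two counts proves the lemma.
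\end{proof}

Lemmas~\ref{lem:delay} and~\ref{lem:count} prove Proposition~\ref{prop:upper}. It remains to choose the tiers.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hierarchy}(i)]
Let $h=\lfloor\log k\rfloor+1$, so that $k<2^h\le2k$. Put $\gamma_0=h$, then $\gamma_{\ell+1}=\lceil\log\gamma_\ell\rceil$ for $\ell\le j-2$, and finally $\gamma_j=0$. For large $k$ this sequence is strictly decreasing, and $\gamma_{j-1}=O(\log^{(j)}k)$.

Take $h_\ell=h-\gamma_\ell$. Let all $\eta_\ell$ be equal to a constant so small that $(j+1)(1+2\eta)\le r$. Since $D_j>k$, the delay is at most $rN$. For $\ell\le j-2$ we have $D_{\ell+1}b_\ell\le2^{h-\gamma_{\ell+1}}\gamma_\ell\le2k$, and $D_jb_{j-1}\le2k\gamma_{j-1}$. So the memory is $O(k\log^{(j)}k)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sublinear}]
Define $g_0=0$ and $g_{i+1}=g_i+\lceil2^{g_i/2}\rceil$. Given $h\ge1$, let $j$ be least with $g_j\ge h$. We have $g_{i+2}\ge2^{g_i}$ once $g_i\ge8$, so $j=O(1+\log^*h)$.

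Take $h_0=0$ and $h_\ell=h-g_{j-\ell}$ for $1\le\ell\le j$. For $\ell<j$, write $g=g_{j-\ell-1}$ and take $\eta_\ell=2^{-g/8}$. Then $D_{\ell+1}=2^{h-g}$ and $b_\ell\le2\cdot2^{g/2}$, so
\[
D_{\ell+1}b_\ell/\eta_\ell^2\le2^{h+1}\,2^{-g/4}.
\]
Different tiers have different values of $g$. Hence $\eta=O(1)$, and the memory is at most $c\,2^h$ for an absolute constant $c\ge1$. The stretch is $O(j+k/2^h)$.

If $m\ge2c$, take $h$ maximal with $c\,2^h\le m$. If $m<2c$, use Theorem~\ref{thm:positional}.
\end{proof}

\subsection{Small memory implies large stretch}\label{sub:lower}

\paragraph{Proof overview.}
We use a game whose positions are schedules of future grants. Adam can make a request, propose a schedule that honors it along with the previous promises, and offer Eve a class of schedules containing his proposal. With enough memory she accepts the proposal. With memory $m$, she can pick only $m$ schedules in each class, so she must often pick a different one.

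The classes are designed so that any different schedule is worse for some request. We give three attacks. The first yields the term $k/m$. The second nearly doubles the delay of some request. The third adds almost one more unit of stretch, and each repetition of it uses up one logarithm.

\paragraph{The schedule game.}
Fix integers $T,Z\ge1$. A \emph{promise} is a pair $(t,p)\in[1,T]\times[1,k]$, with \emph{time} $t$ and \emph{level} $p$. A \emph{schedule} is a set of promises. We write $\tp(x)$ for the largest level in a schedule $x$, with $\tp(\varnothing)=0$. A schedule $y$ \emph{covers} $x$ if for each $(t,p)\in x$ there is $(t',p')\in y$ with $t'\le t$ and $p'\ge p$.

Adam owns the schedules, and the initial vertex is $\varnothing$. Eve owns the nonempty sets of schedules. There are three kinds of moves.
\begin{description}
\item[Tick.] From $x$ there is a path of $Z$ edges to $\{(t-1,p)\mid(t,p)\in x,\ t\ge2\}$. Its priorities are $0$, except for the last one. The last one is a grant of the largest level $p$ with $(1,p)\in x$, or of level $0$ if there is none. We say that the promises of time $1$ \emph{expire}.
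\item[Challenge.] If $y$ covers $x$, if $\tp(y)>\tp(x)$ and if $y\in A$, there is an edge from $x$ to $A$ carrying a request of level $\tp(y)$. We say that Adam \emph{proposes $y$ in $A$}. If $A=\{y\}$, we say that he \emph{imposes} $y$.
\item[Answer.] From $A$ there is an edge of priority $0$ to each $z\in A$.
\end{description}

\begin{lemma}\label{lem:honest}
Eve ensures delay $TZ+2k$ in the schedule game.
\end{lemma}

\begin{proof}
After a challenge from $x$ to $A$, she picks some $z\in A$ that covers $x$ and whose top is the requested level. The proposal is such a schedule.

Consider a request of level $a$. If it is still open after $i$ ticks, the schedule contains a promise of level at least $a$ and time at most $T-i$. So it is granted at the latest by the $T$-th tick. While it is open, no promise of level at least $a$ expires. The top therefore never decreases, and it increases at each challenge, so there are at most $k$ challenges during this period.
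\end{proof}

Fix a strategy $\sigma$ with memory $m$ that ensures some finite delay. From now on, all finite plays are consistent with $\sigma$. We use two observations.

\paragraph{Kept schedules.}
Let $\sigma(A)\subseteq A$ be the set of answers that $\sigma$ gives at $A$, over all memory states. Then $|\sigma(A)|\le m$. Given a family of schedules partitioned into classes, call $y$ \emph{kept} if $y\in\sigma(A)$, where $A$ is the class of $y$. A subfamily that meets at most $c$ classes contains at most $cm$ kept schedules.

If Adam proposes a schedule $y$ in its class and $y$ is not kept, then the answer $z$ satisfies
\begin{equation}\label{eq:answer}
z\ne y\qquad\text{and}\qquad\tp(z)\ge\tp(y).
\end{equation}
The inequality holds because otherwise Adam could tick forever, and his last request would never be granted.

\paragraph{Forecasts.}
Suppose that a finite play ends in a schedule $x$, and that a request of level $a$ has been open for $i$ ticks. Its \emph{forecast} is
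\[
i+\min\{t\mid(t,p)\in x,\ p\ge a\}.
\]
A tick that leaves the request open does not change its forecast. If the forecast is $F$, Adam can make the delay at least $FZ$ by ticking. Suppose that he can reach forecast $F$ for every $Z$ and every $\sigma$ as above. Then Lemma~\ref{lem:honest} gives, as $Z\to\infty$,
\begin{equation}\label{eq:forecast}
\str(k,m)\ge F/T .
\end{equation}
Below, probabilities only serve to choose Adam's parameters once $\sigma$ is fixed.

\paragraph{First attack.}
Here Eve must trade the time of a promise against its level.

\begin{lemma}\label{lem:clock}
If $4m<k$, then $\str(k,m)\ge(k-1)/(16m)$.
\end{lemma}

\begin{proof}
Take $T=4m$. Partition the schedules $\{(t,q)\}$ with $t\in[1,T]$ and $q\in[2,k]$ according to $t-q$. There are $T+k-2\le2(k-1)$ classes, so at most half of these $T(k-1)$ schedules are kept. Choose $\tau$ such that $\{(\tau,s)\}$ is not kept for at least $(k-1)/2$ values $s\in[2,k]$.

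Adam imposes $\{(T,1)\}$, and we follow this request of level $1$. He moves a pointer $s$, initially $2$, and maintains that the schedule is $\{(t,q)\}$ with $t\ge\tau$ and $q<s$.

If $\{(\tau,s)\}$ is kept, he increments $s$. Otherwise he ticks until $t=\tau$ and proposes $\{(\tau,s)\}$ in its class. By~\eqref{eq:answer}, the answer is $\{(\tau+\Delta,s+\Delta)\}$ with $\Delta\ge1$. The forecast increases by $\Delta$, and he advances the pointer by $\Delta+1\le2\Delta$.

When $s$ exceeds $k$, the forecast has increased by at least $(k-1)/4$. We conclude by~\eqref{eq:forecast}.
\end{proof}

\paragraph{Second attack.}
For the other two attacks, fix integers $n,W\ge1$ and put
\[
T=2(n+1)W,\qquad P=\lfloor k/4\rfloor .
\]
Given $\tau\in[1,W]$, a finite play is \emph{$(a,\tau,D)$-ready} if
\begin{itemize}
\item a designated request of level $a$ is open, and
\item the play ends in a nonempty schedule whose promises all have time at least $\tau$ and level in $[a,a+D-1]$.
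\end{itemize}
The forecast of such a play is that of the designated request.

In the second attack, Eve must repeatedly postpone either an old request or a newer one. Postponing the old one ends the attack. Postponing the newer one starts the next exchange, with a larger loss already incurred.

\begin{lemma}\label{lem:opening}
Let $M\ge96$ and $D=\lfloor M^{1-2^{-n}}\rfloor$, and assume that $2nD\le P$. There are random variables $a_0,\dots,a_n\in[1,2P]$ with the following properties.
\begin{itemize}
\item[(a)] Each $a_i$ is distributed as a mixture of uniform distributions on intervals of $P$ integers contained in $[1,2P]$.
\item[(b)] Except with probability at most $96nm/M$, there is $i\le n$ such that for every $\tau\in[1,W]$, Adam can reach an $(a_i,\tau,D)$-ready play with forecast at least $2(T-2W)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $d_0=1$, $R_i=\lceil\sqrt{Md_i}/4\rceil$ and $d_{i+1}=2R_i$. Then $d_{i+1}\le\sqrt{Md_i}$, so $d_i\le M^{1-2^{-i}}$. In particular $d_i,R_i\le D$ for $i<n$, and $d_n\le D$.

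Choose $a_0\in[1,P]$ and $u_i,u_i'\in[1,R_i]$ for $i<n$, uniformly and independently. Put
\[
a_{i+1}=a_i+d_i-1+u_i .
\]
Then $a_n\le P+2nD\le2P$, and (a) follows by conditioning on the $u_i$.

For $i<n$, let $\beta_i=2(n-i)W$, and note that $1+\beta_i\le T-W$. Consider the schedules
\[
[p,b,q]_i=\{(1,p),\,(1+\beta_i,b),\,(T,q)\},\qquad 1\le p<b<q\le k,\quad q-p\le2R_i ,
\]
partitioned according to $p\bmod d_i$ and $p+b+q$. Let
\[
y_i=[\,a_i+d_i-1,\ a_{i+1},\ a_{i+1}+u_i'\,]_i .
\]
Conditionally on $u_0,\dots,u_{i-1}$, the schedule $y_i$ is uniform among $PR_i^2$ schedules. The sum of its levels is $3a_0+2u_i+u_i'$ plus a constant, so it takes at most $3P+3R_i\le6P$ values. Hence $y_i$ is kept with probability at most
\[
\frac{6Pd_i\,m}{PR_i^2}\le\frac{96m}{M}.
\]
Assume from now on that no $y_i$ is kept.

Say that a finite play is at \emph{stage $i$} if the following two conditions hold.
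\begin{itemize}
\item A request of level $a_i$ is open, with forecast at least $T+2iW-1$.
\item The schedule consists of one promise $(T,q)$ with $a_i\le q<a_i+d_i$, and possibly other promises, all of level less than $a_i$ and time at most $T-W$.
\end{itemize}
Adam reaches stage $0$ by imposing $\{(T,a_0)\}$.

From stage $i<n$, he ticks $\beta_i$ times. He then imposes the current schedule enlarged by $(T,a_{i+1})$, and ticks $T-1-\beta_i$ more times. The promises of level less than $a_i$ have now expired. The requests of levels $a_i$ and $a_{i+1}$ are both open, and the schedule is $\{(1,q),(1+\beta_i,a_{i+1})\}$.

This schedule is covered by $y_i$, which he proposes in its class. Let $[p',b',q']_i$ be the answer. Its levels have the same sum as those of $y_i$, so by~\eqref{eq:answer} one of its first two levels is smaller than in $y_i$.
\begin{itemize}
\item Suppose that $b'<a_{i+1}$. The request of level $a_{i+1}$ has forecast
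\[
(T-1-\beta_i)+T=T+2(i+1)W-1 .
\]
Also $a_{i+1}\le q'\le p'+2R_i<a_{i+1}+d_{i+1}$. So the play is at stage $i+1$.
\item Otherwise $p'<a_i+d_i-1$, and the congruence modulo $d_i$ gives $p'<a_i$. The forecast of the request of level $a_i$ increases by $\beta_i$, to at least $T+2nW-1$. One more tick leads to $\{(\beta_i,b'),(T-1,q')\}$, where $a_i<b'<q'<a_i+d_{i+1}$. This play is $(a_i,W,D)$-ready.
\end{itemize}
If stage $n$ is reached, Adam ticks $T-W$ times. He obtains an $(a_n,W,D)$-ready play with forecast at least $T+2nW-1$.

Finally, $T+2nW-1\ge2(T-2W)$, and a play that is ready for $W$ is ready for every $\tau\le W$.
\end{proof}

\paragraph{Third attack.}
In this attack Adam follows a single request. At each of many scales, Eve must either lose a little time or lower a promise below that request. The first option accumulates over the scales, and the second loses almost $T$ at once.

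\begin{lemma}\label{lem:round}
Let $D,L,R$ be positive integers and $J=12(n+1)L$. Assume that $2^JLD\le R\le P$ and that $2^JLD$ divides $W$. There is a set of \emph{good} triples $(a,\tau,u)\in[1,2P]\times[1,W]\times[1,R]$, depending only on $\sigma$ and these parameters, with the following properties.
\begin{itemize}
\item[(a)] Let $a$ be uniform on an interval of $P$ integers contained in $[1,2P]$, and let $\tau,u$ be uniform, all three independent. Then $(a,\tau,u)$ is good except with probability at most $8m/(LR)$.
\item[(b)] If $(a,\tau,u)$ is good, Adam can extend every $(a,\tau,D)$-ready play to an $(a,\tau,3R)$-ready play, increasing the forecast by at least $T-2W$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the schedules
\[
\langle p,t,q\rangle=\{(t,p),\,(t+T-W,q)\},\qquad 1\le t\le W,\quad 1\le p<q\le k,\quad q-p\le2R .
\]
For $s\in[D,2^JD-1]$, let the \emph{scale} $E_s$ be the number of the form $2^iD$ with $E_s\le s<2E_s$. Let the \emph{weight} of $s$ be the integer $\delta_s=W/(LE_s)$. Weights are non-increasing in $s$. Each of the $J$ scales has total weight $W/L$, so the overall weight is $6T$.

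For each $s$, partition the schedules above according to
\[
p\bmod E_s\qquad\text{and}\qquad t-\delta_s(p+q).
\]
Given $(a,\tau,u)$, put
\[
y_s=\langle a+E_s-1,\ \tau,\ a+u+s\rangle .
\]
This belongs to the family, since its levels differ by at most $R+E_s\le2R$ and are at most $4P$. Say that $s$ is kept if $y_s$ is kept for the partition associated with $s$. Call $(a,\tau,u)$ good if the kept $s$ have total weight at most $3T$.

\emph{Proof of (a).} For fixed $s$, the schedule $y_s$ is uniform among $PWR$ schedules. The sum of its levels ranges over an interval of at most $3P$ integers. So the number of classes met is at most
\[
E_s(W+3\delta_sP)=E_sW+3WP/L\le4WP/L ,
\]
where we used $LE_s\le P$. Thus $s$ is kept with probability at most $4m/(LR)$. Markov's inequality gives~(a).

\emph{Proof of (b).} Adam moves a pointer $s$, initially $D$. While $s<2^JD$, he maintains that the request is open and that the schedule is either the one he started from, or some $\langle p,t,q\rangle$ with
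\begin{equation}\label{eq:inv}
t\ge\tau,\qquad a\le p<a+E_s,\qquad q<a+u+s .
\end{equation}
If $s$ is kept, he increments it, which preserves this invariant.

Otherwise he ticks until the earliest promise has time $\tau$. The schedule is then covered by $y_s$ and has a smaller top, so he can propose $y_s$ in its class. Write $y_s=\langle p,\tau,q\rangle$, and let $\langle p',t',q'\rangle$ be the answer. We have $q'\ge q$ by~\eqref{eq:answer}, and $p'\equiv p\pmod{E_s}$.

Suppose first that $p'<p$. Then $p'\le p-E_s<a$, so the forecast increases by $t'+T-W-\tau\ge T-2W$. Adam ticks $t'$ times. The request stays open, and the schedule becomes $\{(T-W,q')\}$ with $a\le q'<a+2R$. As $T-W\ge\tau$, this play is $(a,\tau,3R)$-ready, and he stops.

Suppose now that $p'\ge p$, and let $\Delta=(p'-p)+(q'-q)$. Then $t'=\tau+\delta_s\Delta$, and $\Delta\ge1$ because the answer differs from $y_s$. The forecast increases by $\delta_s\Delta$, and Adam moves the pointer to $s'=s+3\Delta$. The positions that he passes have total weight at most $3\delta_s\Delta$.

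Let us check~\eqref{eq:inv} when $s'<2^JD$. We have $q'\le q+\Delta<a+u+s'$. If $p'=p$, there is nothing more to prove. If $p'>p$, then $\Delta\ge E_s$, so
\[
E_{s'}>s'/2\ge(E_s+3\Delta)/2\ge E_s+\Delta ,
\]
and therefore $p'\le a+E_s-1+\Delta<a+E_{s'}$.

It remains to consider the case where the pointer reaches or passes $2^JD$ before Adam stops. The positions that are not kept have total weight at least $3T$, so the forecast has increased by at least $T$. The schedule is Eve's last answer $\langle p',t',q'\rangle$, with $t'\ge\tau$ and $p'\ge a$. For this answer, $\Delta<W/\delta_s=LE_s\le R$, so $q'\le a+u+s+\Delta<a+3R$. The play is again $(a,\tau,3R)$-ready.
\end{proof}

\paragraph{Combining the attacks.}
We now run the second attack once and the third attack $j$ times.

\begin{proposition}\label{prop:lower}
Let $n\ge1$ and $j\ge0$ be integers. Put
\[
M=96(n+1)(j+1)m,\qquad L_0=M^{2^{-n}},\qquad L_{i+1}=\Big\lfloor\frac{\log L_i}{12n+15}\Big\rfloor .
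\]
If $L_0,\dots,L_j\ge1$ and $2nM\le\lfloor k/4\rfloor L_j$, then $\str(k,m)\ge(j+2)\dfrac{n}{n+1}$.
\end{proposition}

\begin{proof}
Let $D_i=\lfloor M/L_i\rfloor$. The $L_i$ are non-increasing, so $2nD_i\le P$ for all $i\le j$. In particular, Lemma~\ref{lem:opening} applies with $D=D_0$.

In round $i\in[1,j]$ we use Lemma~\ref{lem:round} with $D=D_{i-1}$, $L=L_i$ and $R=\lfloor M/(3L)\rfloor$. Since $L\le M/3$, we have $R\ge M/(6L)$. Also $3R\le D_i\le P$. Since $6L^2\le2^{3L}$,
\[
L_{i-1}\ge2^{(12n+15)L}\ge6L^2\,2^J,\qquad\text{hence}\qquad 2^JLD\le\frac{M}{6L}\le R .
\]
Let $W$ be the product of the numbers $2^JLD$ over all rounds. The hypotheses of Lemma~\ref{lem:round} then hold in each round, and its failure probability is at most $48m/M$.

Draw $a_0,\dots,a_n$ as in Lemma~\ref{lem:opening}. Independently, draw a uniform $\tau\in[1,W]$ and a uniform $u$ for each round. Require that the conclusion of Lemma~\ref{lem:opening}(b) hold, and that $(a_{i'},\tau,u)$ be good for every $i'\le n$ in every round. By the union bound, this fails with probability at most
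\[
\big(n+(n+1)j\big)\frac{96m}{M}<1 .
\]
Fix an outcome for which it holds.

Adam first reaches an $(a,\tau,D_0)$-ready play with forecast at least $2(T-2W)$, where $a$ is one of the $a_{i'}$. Round $i$ turns an $(a,\tau,D_{i-1})$-ready play into an $(a,\tau,D_i)$-ready one, and adds at least $T-2W$ to the forecast. The final forecast is at least $(j+2)(T-2W)$. Since $(T-2W)/T=n/(n+1)$, we conclude by~\eqref{eq:forecast}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:hierarchy}]
For (i), fix $n$ such that $(j+2)n/(n+1)>r$. There is $c_1>0$, depending only on $n$ and $j$, such that $L_j\ge c_1\log^{(j)}k$ whenever $M\ge k$ and $k$ is large. Take $m=\lfloor c_2\,k\log^{(j)}k\rfloor$, where $c_2>0$ is small in terms of $c_1$, $n$ and $j$. For large $k$, the hypotheses of Proposition~\ref{prop:lower} hold. So $\str(k,m)>r$, and hence $\mem(k,r)>m$.

For (ii), take $j=0$. The hypothesis becomes $2nM^{1-2^{-n}}\le\lfloor k/4\rfloor$. For large $k$, this holds with $m=\lfloor c_2\,k^{2^n/(2^n-1)}\rfloor$ and a small constant $c_2>0$.
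\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sublinear}]
Lemma~\ref{lem:clock} and the bound $\str\ge1$ give $\str(k,m)=\Omega(k/m)$. By monotonicity, it remains to show that $\str(k,k)=\Omega(\log^*k)$ for large $k$.

Take $n=1$, $m=k$ and $j=\lfloor(\log^*k)/4\rfloor$. Then $M=192(j+1)k$ and $L_0\ge\sqrt k\ge\log^{(2)}k$. For all sufficiently large $x$ we have $\lfloor(\log x)/27\rfloor\ge\log^{(2)}x$.

The number $\log^{(2j+2)}k$ has $\log^*$ at least $2j-2$. So as $k$ grows, it eventually exceeds every constant multiple of $j+1$. By induction, for large $k$ we get $L_i\ge\log^{(2i+2)}k$ for all $i\le j$, and hence $2M\le\lfloor k/4\rfloor L_j$. Proposition~\ref{prop:lower} gives $\str(k,k)\ge(j+2)/2\ge(\log^*k)/8$.
\end{proof}

\section{Extension to the prefix-independent objective}\label{sec:eventual}

Finitary parity games disregard finite prefixes, and so does the cost of a strategy in~\cite{WZ17}. Accordingly, say that a strategy \emph{ensures eventual delay $N$} if each of its plays has a suffix in $\Grant_N$.

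\begin{theorem}\label{thm:eventual}
Theorems~\ref{thm:positional}, \ref{thm:sublinear} and~\ref{thm:hierarchy} remain true when delay is replaced by eventual delay, both in what Eve is assumed to ensure and in what she must ensure with bounded memory.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} In the schedule game, add an edge of priority $2k$ from each schedule to the initial vertex. In the game of Theorem~\ref{thm:positional}, add such an edge from $z$, and give $z$ to Adam. Eve still ensures the same delay as before, by restarting her strategy after each new edge.

Suppose that no strategy with memory $m$ ensures delay $N'$ in the original game, and consider a strategy with memory $m$ in the new one. Whatever its state at the initial vertex, Adam can keep some request open for more than $N'$ steps using original edges, and then return to the initial vertex. Repeating this shows that the strategy does not ensure eventual delay $N'$.

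\emph{Upper bounds.} We use a transfinite decomposition as in~\cite[Lemma~4.5]{Ohl23}. Assume that in all games, delay $N$ implies delay $N'$ with memory $m$. Take a strategy that ensures eventual delay $N$, and let $S$ be the tree of its finite plays. Call a finite path \emph{late} if it consists of a request followed by $N$ edges that do not grant it.

Every nonempty set $X$ of nodes contains a node from which no late path can be reached and traversed inside $X$. Otherwise we could build a play with infinitely many late factors. Remove from $X$ all nodes reachable inside $X$ from such a node, and iterate transfinitely, starting with all of $S$. This partitions $S$ into layers indexed by ordinals. No edge leads to a higher layer, and no layer contains a late path.

Let the \emph{rank} of a vertex be the least layer containing a node that ends in this vertex, if there is one. For each rank $\alpha$, form a game on the vertices of rank $\alpha$ and a new vertex with a loop of priority $0$. Edges to lower ranks are redirected to the new vertex and given priority $2k$. Edges to higher ranks or to unranked vertices are deleted. Adam loses no edge in this process, and each vertex of Eve retains at least one.

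From any vertex of rank $\alpha$, Eve ensures delay $N$ in this game by following $S$ from a node of layer $\alpha$. Indeed, the node remains in layer $\alpha$ until a redirected edge is taken, and that edge grants all requests. Add an initial vertex of Adam with edges of priority $0$ to all vertices of rank $\alpha$. The assumption then gives one machine with $m$ states that ensures delay $N'$ from each of these vertices, with a suitable initial state.

In the original game, Eve uses the machine of the current rank and reinitializes it whenever the rank drops. The rank is eventually constant along every play, so she ensures eventual delay $N'$.
\end{proof}

\section{Conclusion}

The factor $k$ in Ohlmann's approximation of $\Grant_N$ cannot be improved by any positional strategy. Memory up to $k$ lowers it to $\Theta(k/m+\log^*k)$. Each fixed non-integer stretch above $2$ has a price of the form $k$ times an iterated logarithm, and each fixed stretch below $2$ has a price that is polynomially larger than $k$.

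\paragraph{What the lower bounds use.}
Our attacks use only the fact that Eve takes at most $m$ different edges at each vertex. They therefore apply to every strategy with this property, however much it remembers. The upper bounds show that, in the ranges where our results are tight, this weaker restriction has the same worst-case cost as bounded memory, up to constant factors.

\paragraph{Open problems.}
For an integer stretch $r\ge3$, Theorem~\ref{thm:hierarchy} places the memory between $\Omega(k\log^{(r-1)}k)$ and $O(k\log^{(r-2)}k)$. We have not determined its order of growth, nor that for $r=2$, and we do not claim that the exponent in Theorem~\ref{thm:hierarchy}(ii) is optimal.

The lower bounds in Theorems~\ref{thm:sublinear} and~\ref{thm:hierarchy} let $N$ grow with $k$, and the trade-off for small $N$ may be different. Finally, our strategies consult the game through the functions $f_v$ when they update their memory. It would be interesting to know whether the hierarchy survives for chromatic memories, which see only the priorities, or for the partially ordered monotone graphs of~\cite{CO25}.

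\end{document}
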